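# MinMax Recurrent Neural Cascades on Real-Valued Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which functions of real-valued sequences can be approximated, uniformly over all lengths, by Ronca's *MinMax Recurrent Neural Cascades (MinMax RNCs)* of a given state degree. Over finite alphabets, the groups occurring in a function provide a sufficient state degree. Over real inputs, we show that this remains true for scalar neurons and fails at every higher degree.

First, scalar neurons approximate exactly the uniformly continuous functions that are limits of group-free functions on every finite alphabet. Second, the state degree needed to lift input paths to a finite covering space equals a topological invariant of the covering, at arbitrary depth and width. Third, tracking the orientation of a moving line in $\mathbb R^{m+1}$ needs state degree exactly $m+2$, although degree two suffices on every finite set of lines. Fourth, with a single real input, there is a function that has degree at most two on every finite alphabet and cannot be approximated arbitrarily well at any bounded state degree.

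## 1 Introduction

Recurrent networks receive real vectors, while their expressivity is usually measured on finite alphabets. Ronca [1] introduced cascades of neurons with the update

$$x_t=(A_t\otimes x_{t-1})\oplus a_t,\qquad x_t\in\mathbb R^d,$$

where max and min replace sum and product. Using the Krohn–Rhodes theorem [2], he proved that scalar neurons implement exactly the group-free functions, and that dimension $d$ suffices for all regular functions of permutation degree $d$. The largest dimension of a neuron, called the *state degree*, matters because the work of the parallel scan is cubic in it.

*Algebraic analyses* of recurrent networks [3–5], including recent results on the size of linear units [6, 7], concern symbolic inputs. They cannot be transferred to real inputs by rounding. A continuous rounding takes intermediate values, and a memory that never fades can retain such a value indefinitely, as in metastable circuits [8]. *Time-uniform approximation theory* classically assumes fading memory [9], which excludes these functions. *Borsuk–Ulam arguments* have been used to bound the total dimension of a recurrent state [10]. Bounding the state degree requires a different argument, since a cascade may spread its state over arbitrarily many neurons.

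We show that the state degree on real inputs is governed by *colourings of covering spaces*, with one colour for each coordinate of a neuron.

**Overview.**

- *Scalar neurons (§4).* Uniform continuity is the only additional requirement at state degree one (Theorem 1). This is a continuous counterpart of Schützenberger's theorem [11].
- *Coverings (§5).* A cascade of state degree $d$ can track a finite covering exactly when the covering is dominated by a tower of $d$-colourable coverings (Theorem 2). For a nontrivial covering, the least such $d$ exceeds the permutation degree by at least one and by at most the dimension of the input manifold (Theorem 3). For example, lifting rotation matrices to unit quaternions, a standard task in attitude control [12], needs state degree exactly five.
- *Hierarchy (§6).* On inputs from $[0,1]$, each increase of the state degree beyond two yields new functions, even among those of degree at most two on every finite alphabet (Theorem 4).

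The main body gives statements and proof sketches. Complete proofs are in Appendices A–E.

## 2 Preliminaries

Norms are max norms, and $U$ denotes a compact subset of a Euclidean space. We write $U^*$ for the finite words over $U$, and $U^+$ for the nonempty ones.

**MinMax algebra.** A *MinMax map* of $\mathbb R^d$ has the form $x\mapsto(A\otimes x)\oplus a$, with $j$-th coordinate $\max(a_j,\max_k\min(A_{jk},x_k))$. Applying $(A,a)$ and then $(A',a')$ gives the MinMax map $(A'\otimes A,\,(A'\otimes a)\oplus a')$.

**Algebraic automata theory.** The *permutation degree* of a finite group is the least $n$ such that it embeds in $\mathsf S_n$. A *section* is a quotient of a subgroup. As in [1], the *degree* of a regular function is the largest permutation degree of a simple section of a group in its transition monoid. If all these groups are trivial, the monoid is *aperiodic*, the function is *group-free*, and its degree is one.

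We use two standard facts on Green's relations in a finite monoid [13].

- (G1) If $s$ and $st$ are $\mathcal J$-equivalent, then $st\,\mathcal R\,s$, and dually for $\mathcal L$. Consequently, if $s_1,\dots,s_n$ and all products $s_is_{i+1}$ lie in a $\mathcal J$-class $J$, then $s_1\cdots s_n\in J$.
- (G2) In an aperiodic monoid, elements that are both $\mathcal R$- and $\mathcal L$-equivalent are equal.

**Coverings.** Let $B$ be a closed connected Riemannian manifold, and let $X\to B$ be a finite connected covering with fibres $X_b$. We embed both spaces in Euclidean spaces. Fix $b_0\in B$, $z_0\in X_{b_0}$, and any $\rho>0$ below the injectivity radius of $B$.

A *walk from $b$* is a word $u_1\cdots u_T\in B^*$ with $\operatorname{dist}(u_{t-1},u_t)\le\rho$ for all $t$, where $u_0=b$. It *ends* at $u_T$. A *loop* is a walk from $b_0$ to $b_0$. Joining consecutive letters by shortest geodesics gives a path. For $z\in X_b$, we write $z\cdot u$ for the endpoint of the lift of this path that starts at $z$.

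## 3 Model

**Definition 1.** A *continuous cascade* $S$ on $U$ has units $1,\dots,L$ with states $x^i\in\mathbb R^{d_i}$, a joint initial state $x_0$, and updates

$$x^i_t=\big(R^i(u_t,x^{<i}_{t-1})\otimes x^i_{t-1}\big)\oplus s^i(u_t,x^{<i}_{t-1}).$$

Its output is $S(u_1\cdots u_T)=h(x_{T-1},u_T)$. The functions $R^i,s^i,h$ are continuous. Its *state degree* is $\max_i d_i$.

Listing the neurons of a MinMax RNC layer by layer makes it a continuous cascade. Conversely, every continuous cascade is a uniform limit of MinMax RNCs of the same state degree (Lemma 1). A scalar unit with $R=s$ stores its input, so delays are available at degree one.

**Definition 2.** The class $\mathcal C_d(U)$ consists of the functions $F:U^+\to\mathbb R$ that are uniform limits of MinMax RNCs of state degree at most $d$. The class $\mathcal L_d(U)$ consists of the functions $F:U^+\to\mathbb R$ satisfying two conditions.

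1. *Uniform continuity:* for every $\varepsilon>0$ there is $\delta>0$ such that $|F(u)-F(v)|\le\varepsilon$ whenever $|u|=|v|$ and $\max_t\|u_t-v_t\|\le\delta$.
2. *Degree $d$ on finite alphabets:* for every finite $\Sigma\subseteq U$, the restriction of $F$ to $\Sigma^+$ is a uniform limit of regular functions of degree at most $d$.

The finite-alphabet theorem of [1] suggests that $\mathcal L_d(U)\subseteq\mathcal C_d(U)$. We prove that this holds for all $U$ if and only if $d=1$.

## 4 Expressivity of Scalar Neurons

**Theorem 1.** *For every compact $U$, we have $\mathcal C_1(U)=\mathcal L_1(U)$.*

*Proof sketch.* Given $F\in\mathcal L_1(U)$, it suffices to evaluate an aperiodic monoid on some rounding of the input to a fine finite net. The rounding need not depend continuously on the input. We construct continuous weights on the monoid that never vanish together, and that are positive only on values of actual roundings. The construction descends through the ideals of the monoid, as in Schützenberger's proof. A positive version of Kamp's theorem, due to Kuperberg and Moreau [14], turns the weights into scalar cascades.

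The construction uses the room between different real thresholds. The analogous Boolean statement is false: Kuperberg [15] found a monotone star-free language with no positive first-order definition.

## 5 Expressivity on Coverings

**Definition 3.** A finite covering $E\to E'$ is *$d$-colourable* if $E$ is a union of $d$ open sets, none of which contains two points of one fibre. The *colouring degree* of $X\to B$ is the least $d$ for which there are

- a tower $E_r\to\cdots\to E_0=B$ of finite connected coverings, each step being $d$-colourable, and
- a continuous map $E_r\to X$ over $B$.

Such colourings go back to Lusternik and Schnirelmann, and have been studied for involutions and free group actions [16, 17]. Minimising over towers follows the pattern of resolvent degree [18].

**Example 1.** A line in the plane has two unit vectors, which gives the covering $S^1\to\mathbb{RP}^1$. Three overlapping arcs, each shorter than a semicircle, colour it. Two colours would split the circle into two disjoint nonempty open sets.

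**Definition 4.** A cascade $S$ on $B$ *separates* $X$ if there is $\gamma>0$ such that $\|S(u)-S(v)\|\ge\gamma$ for all nonempty loops $u,v$ with $z_0\cdot u\ne z_0\cdot v$.

**Theorem 2.** *For every $d\ge1$, the following are equivalent.*

1. *Some continuous cascade of state degree at most $d$ separates $X$.*
2. *For every $\varepsilon>0$, some MinMax RNC $S$ of state degree at most $d$ satisfies $\|S(u)-z_0\cdot u\|\le\varepsilon$ on all nonempty walks $u$ from $b_0$.*
3. *The colouring degree of $X\to B$ is at most $d$.*

*Proof sketch.* A colouring represents the points of each fibre by vectors in $[0,1]^d$ with disjoint supports. One MinMax matrix transports all these vectors to a nearby fibre, so one unit handles each step of the tower.

Conversely, take a separating cascade and the compact monoid generated by its loops. A group in the minimal ideal has a finite orbit of states. We insert into each walk a long excursion that depends continuously on its endpoint. The transported copies of the orbit then glue into a covering that dominates $X$. Thresholding the coordinates of one unit at a time decomposes this covering into $d$-colourable steps.

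### 5.1 Values of the Colouring Degree

**Theorem 3.**

1. *Suppose $X\to B$ has at least two sheets, and let $n$ be the largest permutation degree of a simple section of its monodromy group. Its colouring degree lies between $n+1$ and $n+\dim B$.*
2. *If $p$ is prime and $\mathbb Z_p$ acts freely by isometries on $S^m$, with $m\ge1$, then $S^m\to S^m/\mathbb Z_p$ has colouring degree $m+p$.*

*Proof sketch.* A connected covering with $k\ge2$ sheets needs between $k+1$ and $k+\dim B$ colours. A simply connected sphere has no further connected coverings, so towers cannot reduce its Borsuk–Ulam obstruction.

On a finite set of inputs, the lifting task has degree at most $n$, so [1, Theorem 1] applies. The table compares the two settings.

| Task | State degree sufficient on finite alphabets | Least state degree on real inputs |
|---|---|---|
| Counting turns of a phase modulo a prime $p$ | $p$ | $p+1$ |
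| Lifting rotations to unit quaternions | $2$ | $5$ |
| Orienting a moving line in $\mathbb R^{m+1}$ | $2$ | $m+2$ |

## 6 Hierarchy

The obstruction persists when the input space is an interval, since a manifold can be transmitted one coordinate at a time.

**Theorem 4.** *Let $U=[0,1]$. For every $m\ge1$, some function in $\mathcal L_2(U)$ belongs to $\mathcal C_{m+2}(U)\setminus\mathcal C_{m+1}(U)$. Moreover, some function in $\mathcal L_2(U)$ belongs to no $\mathcal C_d(U)$.*

*Proof sketch.* Read blocks of inputs as points of $\mathbb{RP}^m$. Output a coordinate of the lift, damped to zero when the blocks cease to form a walk. Encoding different values of $m$ in disjoint subintervals gives the second claim.

In particular, degree four is stronger than degree three, although no regular function has degree exactly four.

## 7 Conclusion

Scalar MinMax neurons retain their automata-theoretic description on real inputs. Larger neurons need additional coordinates to carry out permutations continuously, and the colouring degree counts these exactly for covering spaces. No bound in terms of finite-alphabet degree and input dimension holds for general functions.

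**Limitations.** (i) For $d\ge2$ we do not describe all of $\mathcal C_d(U)$. (ii) The lower bounds concern a fixed positive margin over all lengths, and do not estimate the length at which a given network fails. (iii) We do not optimise depth or width, or study training.

## References

1. A. Ronca. MinMax Recurrent Neural Cascades. arXiv, May 2026.
2. K. Krohn, J. Rhodes. Algebraic theory of machines I. *Trans. AMS* 116, 1965.
3. N. A. Knorozova, A. Ronca. On the expressivity of recurrent neural cascades. arXiv:2312.09048.
4. A. Dankowiakowski, A. Ronca. Metric automata theory: a unifying theory of RNNs. *NeurIPS*, 2025.
5. F. Nowak, R. Cotterell, R. Boumasmoud. An algebraic view of the expressivity of recurrent language models. arXiv:2606.01765.
6. A. N. Shikder, R. Dey, J. Minac, L. E. Muller. Symmetry in time: a representation theory of linear recurrent memory. arXiv:2611.17162.
7. Orbit: state tracking with orthogonal and triangular state-space models. arXiv:2612.47027.
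8. L. R. Marino. General theory of metastable operation. *IEEE Trans. Computers* 30, 1981.
9. S. Boyd, L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.* 32, 1985.
10. K. Qureshi. Information limits of replay-free recurrent state migration. arXiv:2611.19345.
11. M.-P. Schützenberger. On finite monoids having only trivial subgroups. *Inform. Control* 8, 1965.
12. C. G. Mayhew, R. G. Sanfelice, A. R. Teel. On path-lifting mechanisms and unwinding in quaternion-based attitude control. *IEEE Trans. Automat. Control* 58, 2013.
13. J.-É. Pin. *Varieties of Formal Languages*. Plenum, 1986.
14. D. Kuperberg, Q. Moreau. Positive and monotone fragments of FO and LTL. arXiv:2406.17693.
15. D. Kuperberg. Positive first-order logic on words and graphs. *Log. Methods Comput. Sci.* 19, 2023.
16. J. M. Aarts, R. J. Fokkink, H. Vermeer. Variations on a theorem of Lusternik and Schnirelmann. *Topology* 35, 1996.
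17. F. Martinez-Figueroa. Generalized Borsuk graphs. arXiv:2110.06453.
18. B. Farb, J. Wolfson. Resolvent degree, Hilbert's 13th problem and geometry. *Enseign. Math.* 65, 2019.
19. G. Alcan. ScanSTL: parallel robustness evaluation for Signal Temporal Logic. arXiv:2610.07346.
20. K. Numakura. On bicompact semigroups. *Math. J. Okayama Univ.* 1, 1952.
21. E. Babson, D. N. Kozlov. Complexes of graph homomorphisms. *Israel J. Math.* 152, 2006.
22. A. Dold. Simple proofs of some Borsuk–Ulam results. *Contemp. Math.* 19, 1983.

# Appendices

Appendix A contains auxiliary results. Appendices B–E prove Theorems 1–4, in that order.

## A Auxiliary Results for Cascades

Let $f_u$ be the state transformation induced by a word $u$, so that $f_{uv}=f_vf_u$. A self-map $f$ of $K=\prod_i[-c_i,c_i]^{d_i}$ is *triangular* if $f(x)^i=(A\otimes x^i)\oplus a$ for each $i$, where $A,a$ depend only on $x^{<i}$ and have entries in $[-c_i,c_i]$.

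**Lemma 1.** *Every continuous cascade $S$ has an invariant product of cubes $K$ containing $x_0$, and the following hold.*

- *(a) Both $f_u(x)$ and $S(u)$ are uniformly continuous in $x\in K$ and in the letters of $u$, with a modulus independent of $|u|$.*
- *(b) The uniform closure $\mathcal M$ of $\{f_u:u\in U^*\}$ is a compact equicontinuous monoid of triangular maps of $K$.*
- *(c) $S$ is a uniform limit of MinMax RNCs of the same state degree.*

*Proof.* Choose the $c_i$ successively, bounding $x_0^i$ and the coefficients of unit $i$ over $U$ and the earlier cubes. This makes $K$ invariant.

Since min and max are non-expansive, two runs of one unit satisfy

$$\sup_t\|x_t-x_t'\|\le\max\Big(\|x_0-x_0'\|,\ \sup_t\|R_t-R_t'\|,\ \sup_t\|s_t-s_t'\|\Big).\tag{1}$$

Induction over the units, using uniform continuity of their coefficient functions, gives (a). Compactness in (b) follows from Arzelà–Ascoli. Triangularity is preserved by composition. It is also preserved by limits, by taking a convergent subsequence of coefficients for each fixed $x^{<i}$.

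For (c), put one unit in each layer. Each layer passes on its input and previous state, and the last layer applies $h$. Approximate all input and output functions by MLPs on compact neighbourhoods of their reachable arguments. By (1) and induction over the layers, the error tends to zero uniformly in time. ∎

The identity element of a group of maps below need not be the identity map.

**Lemma 2.** *If $G$ is a group of triangular maps with identity $e$, and $ex_*=x_*$, then the orbit $Gx_*$ is finite.*

*Proof.* We first show that a group of MinMax maps of $[-c,c]^d$ is finite. For $-c\le\theta<c$, replace entries exceeding $\theta$ by $1$ and all other entries by $0$. This commutes with min and max. Hence each MinMax map $M$ induces an order-preserving map $M_\theta$ of $\{0,1\}^d$. The assignment $M\mapsto M_\theta$ respects composition, the family $(M_\theta)_\theta$ determines $M$, and $M_\theta\ge M_{\theta'}$ for $\theta<\theta'$.

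Let $E$ be the identity of the group, and suppose $E_\theta=E_{\theta'}$ with $\theta<\theta'$. For $M$ in the group, choose $n\ge1$ with $M_\theta^n=M_{\theta'}^n=E_\theta$. Then

$$M_\theta=M_\theta M_{\theta'}^n\le M_\theta^nM_{\theta'}=M_{\theta'},$$

so $M_\theta=M_{\theta'}$. Since $E_\theta$ takes finitely many values, finitely many thresholds determine every element of the group. The group is therefore finite.

By triangularity, $G$ acts on the projection of $Gx_*$ to the units before $i$. Let $G_i$ be the stabiliser of $x_*^{<i}$. Send $g\in G_i$ to the MinMax map that it applies to unit $i$ over $x_*^{<i}$. This homomorphism has finite image, and its kernel lies in $G_{i+1}$. Thus $G_{L+1}$, the stabiliser of $x_*$, has finite index in $G$. ∎

## B Expressivity of Scalar Neurons

### B.1 Positive Formulas

Consider negation-free first-order sentences on words, with order atoms $<,\le$ and unary predicates. Interpret each predicate by a continuous function $U\to[0,1]$, and each order atom by $0$ or $1$. Interpret $\wedge,\forall$ by min and $\vee,\exists$ by max, with $\min\emptyset=1$ and $\max\emptyset=0$. Let $\mathcal P$ be the resulting class of functions $U^*\to[0,1]$.

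The class $\mathcal P$ is closed under min and max. By relativising quantifiers, it is closed under the concatenation

$$(f\cdot g)(u)=\max_{u=vv'}\min(f(v),g(v')).$$

It is also closed under composition with continuous monotone surjections $[0,1]\to[0,1]$. Such a map can be pushed down to the atoms. If it is decreasing, this exchanges min with max and replaces each order atom by its negation, which is again an order atom.

**Lemma 3.** *Every function in $\mathcal P$ is computed on $U^+$ by a continuous cascade of state degree one.*

*Proof.* By [14, Theorem 20], every negation-free first-order sentence on finite words is equivalent to a negation-free temporal formula with Next, Until and Release. Reversing words gives the same statement for Yesterday, Since $\mathsf S$, and its dual $\mathsf Q$. The equivalence also holds for values in $[0,1]$, because thresholding at any $\theta\in[0,1)$ commutes with min and max.

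Yesterday is a delay. The other two operators obey the standard recurrences, cf. [19],

$$(\varphi\,\mathsf S\,\psi)_t=\psi_t\vee\big(\varphi_t\wedge(\varphi\,\mathsf S\,\psi)_{t-1}\big),$$

$$(\varphi\,\mathsf Q\,\psi)_t=(\varphi_t\wedge\psi_t)\vee\big(\psi_t\wedge(\varphi\,\mathsf Q\,\psi)_{t-1}\big),$$

with constant initial values. Each is a scalar MinMax unit. ∎

### B.2 Selecting the Value of a Rounding

Let $M$ be a finite aperiodic monoid. Let $a_m:U\to[0,1]$, for $m\in M$, be continuous with $\max_m a_m=1$ everywhere. Put

$$\Pi(u)=\{m_1\cdots m_T:\ a_{m_t}(u_t)>0\text{ for all }t\}.$$

Then $\Pi(uv)=\Pi(u)\Pi(v)$, and $\Pi$ of the empty word is $\{1\}$.

A family $g=(g_m)_{m\in M}$ in $\mathcal P$ is *sound* if $g_m(u)>0$ implies $m\in\Pi(u)$. It *evaluates $u$ to $m$* if $g_m(u)=1$. The product $(g*g')_m=\max_{rs=m}\,g_r\cdot g'_s$ of two sound families is sound.

**Lemma 4.** *Some sound family evaluates every word.*

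*Proof.* We prove the following statement along a chain of ideals $I$ descending from $M$ to $\emptyset$.

> There is a sound family $g$ such that every word is evaluated by $g$, or has a nonempty factor that $g$ evaluates to an element of $I$.

For $I=M$, let $g_m$ equal $a_m$ on one-letter words, let $g_1$ equal $1$ on the empty word, and let all other values be $0$. These functions belong to $\mathcal P$.

Suppose $g$ works for $I\ne\emptyset$. Let $J$ be a maximal $\mathcal J$-class of $I$, so that $I'=I\setminus J$ is an ideal. Put $h=g*g*g$ and $k=h*h*h$. Since $g$ must evaluate the empty word to $1$, we have $g\le h\le h*h\le k$.

*Factorisation.* Suppose $g$ does not evaluate $u$. Take a maximal family of disjoint nonempty factors evaluated into $I$. This family is nonempty. The gaps contain no such factor, so $g$ evaluates each gap. Attaching the gaps to adjacent factors gives

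$$u=v_1\cdots v_n,\qquad h_{s_i}(v_i)=1,\qquad s_i\in I.\tag{2}$$

*Construction.* For $m\in J$, define

$$N(u)=\max\{k_s(v):\ s\in I',\ v\text{ a factor of }u\},$$

$$Q_m(u)=\max\{\min(h_r(v),h_l(v'')):\ u=vv'v'',\ r\,\mathcal R\,m,\ l\,\mathcal L\,m\}.$$

Let $\sigma(x)=\max(0,2x-1)$. Let $\tau$ be $1$ on $[0,\frac14]$, $0$ on $[\frac12,1]$, and linear in between. Put $c_m=\min(\sigma(Q_m),\tau(N))$ for $m\in J$, and $c_m=0$ otherwise. The new family is

$$g'_m=\max\big(\min(1,4k_m),\ c_m\big).$$

It lies in $\mathcal P$ by §B.1.

*Soundness.* Suppose $c_m(u)>0$. Then $N(u)<\frac12$, and $u=vv'v''$ with $h_r(v),h_l(v'')>\frac12$ for some $r\,\mathcal R\,m$ and $l\,\mathcal L\,m$.

If $g$ evaluates $v'$ to $s$, put $x=rsl\in I$. Then $k_x(u)>\frac12$, so $x\notin I'$ and $x\in J$.

Otherwise factor $v'$ as in (2), and put $x=rs_1\cdots s_nl$. The product of any two neighbouring terms has $k$-weight above $\frac12$ on a factor of $u$, so it lies in $J$. As $I'$ is an ideal, every $s_i$ lies in $J$ too. Hence $x\in J$ by (G1).

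In both cases $x\in\Pi(u)$, and (G1) gives $x\,\mathcal R\,r$ and $x\,\mathcal L\,l$. Therefore $x=m$ by (G2).

*Progress.* If $h$ evaluates $u$, so does $g'$. If $N(u)\ge\frac14$, then $g'$ evaluates a factor of $u$ into $I'$. This factor is nonempty because $1\notin I'$.

In the remaining case, (2) holds with $n\ge2$, and all $s_i$ and $s_is_{i+1}$ lie in $J$. For $m=s_1\cdots s_n$, fact (G1) gives $m\in J$ and $Q_m(u)=1$. Thus $c_m(u)=1$. So $g'$ works for $I'$. ∎

### B.3 Proof of Theorem 1

A scalar MinMax RNC is uniformly continuous by Lemma 1. On a finite alphabet it reaches finitely many states and computes a group-free function [1, Theorem 1 and its proof]. Since $\mathcal L_1(U)$ is closed under uniform limits, it contains $\mathcal C_1(U)$.

Conversely, let $F\in\mathcal L_1(U)$ and $\varepsilon>0$. Take $\delta$ from uniform continuity, and a finite $\delta/2$-net $\Sigma\subseteq U$. There are a finite aperiodic monoid $M$, a morphism $\mu:\Sigma^*\to M$, and a map $o:M\to\mathbb R$ with $|F(w)-o(\mu(w))|\le\varepsilon$ on $\Sigma^+$.

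Choose a continuous $\beta:[0,\infty)\to[0,1]$ that is $1$ on $[0,\delta/2]$ and $0$ on $[\delta,\infty)$. Set

$$a_m(v)=\max\{\beta(\|v-w\|):\ w\in\Sigma,\ \mu(w)=m\},$$

and take $g$ from Lemma 4. If $u\in U^+$ and $g_m(u)>0$, then $m=\mu(w)$ for some word $w$ that is letterwise within $\delta$ of $u$. Hence $|F(u)-o(m)|\le2\varepsilon$. The average

$$\frac{\sum_m g_m(u)\,o(m)}{\sum_m g_m(u)}$$

is therefore within $2\varepsilon$ of $F(u)$. Its denominator is at least one, so Lemma 3 shows that a scalar continuous cascade computes it. Lemma 1(c) completes the proof. ∎

## C Expressivity on Coverings

In Theorem 2, claim 2 implies claim 1 because the fibre $X_{b_0}$ is finite. We prove that 3 implies 2 and that 1 implies 3.

### C.1 From Colourings to Cascades

Take a tower as in Definition 3. The map $E_r\to X$ is surjective, since both coverings are connected. Choose a preimage of $z_0$. For a walk $u$ from $b_0$, let $z^r_t$ be its lift from that point, and let $z_t^i$ be the image of $z^r_t$ in $E_i$.

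We build the cascade so that, after stage $i$, its state at time $t$ is $\iota_i(z_t^i)$ for a topological embedding $\iota_i$ of $E_i$. At stage $0$, scalar units store the coordinates of $u_t$, starting from $b_0$.

For stage $i$, take a partition of unity subordinate to a $d$-colouring of $E_i\to E_{i-1}$, and divide it by its pointwise maximum. This gives a continuous $\lambda:E_i\to[0,1]^d$. For $z,z'$ in one fibre over $E_{i-1}$,

$$\max_k\min(\lambda_k(z),\lambda_k(z'))=\begin{cases}1&\text{if }z=z',\\0&\text{otherwise.}\end{cases}\tag{3}$$

For $c\in E_{i-1}$, and $b\in B$ within distance $\rho$ of the image of $c$, define

$$R(c,b)_{jk}=\max_{z\in E_i\text{ over }c}\ \min\big(\lambda_j(z\cdot b),\lambda_k(z)\big).$$

This is continuous on a compact domain. By (3), we have $R(c,b)\otimes\lambda(z)=\lambda(z\cdot b)$ for every $z$ over $c$.

Add a unit with initial state $\lambda(z_0^i)$, matrix $R(z^{i-1}_{t-1},u_t)$, and $s=0$. The matrix is a continuous function of the input and the earlier units, and Tietze's theorem extends it to all arguments. The state of the new unit is $\lambda(z^i_t)$. By (3), the map $\iota_i(z)=(\iota_{i-1}(c),\lambda(z))$, for $z$ over $c$, is injective. It is an embedding because $E_i$ is compact.

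After stage $r$, the point $z_0\cdot u$ is a continuous function of the state. Extend this function and apply Lemma 1(c). ∎

### C.2 Continuous Excursions

**Lemma 5.** *For every loop $w$ there are $\ell$ and a continuous map $b\mapsto W_b\in B^\ell$ such that, for every $b\in B$:*

- *$W_b$ is a walk from $b$ to $b$ whose first letter is $b$;*
- *$z\cdot W_b=z$ for all $z\in X_b$;*
- *$W_b=\alpha w\beta$ for some walk $\alpha$ from $b$ to $b_0$ and some word $\beta$.*

*Proof.* Fix $b^*\in B$ and a walk $q$ from $b^*$ to $b_0$. For $b$ within $\rho$ of $b^*$, the word $b^*qw$ is a walk from $b$, say of length $n$. Its geodesic interpolation $\xi_b:[0,n]\to B$ is $\rho$-Lipschitz and depends continuously on $b$.

Choose a continuous $s:B\to[0,1]$ that is $1$ within distance $\rho/3$ of $b^*$ and $0$ beyond distance $2\rho/3$. Consider the word with letters

$$\xi_b\big(s(b)\min(t,2n-t)\big),\qquad t=0,\dots,2n,$$

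understood as the constant word $b\cdots b$ when $s(b)=0$. It depends continuously on $b\in B$. It is a walk that retraces its own steps, so it acts trivially on $X_b$. When $s(b)=1$, it begins with $b\,b^*qw$. Concatenating these words over a finite $\rho/3$-net of points $b^*$ gives $W_b$. ∎

### C.3 From Cascades to Colourings

Let $S$ have state degree at most $d$ and separate $X$. Take $K$ and $\mathcal M$ from Lemma 1.

**Step 1: a finite orbit of states.** Let $Z$ be the closure of $\{f_u(x_0):u\text{ a loop}\}$. For a loop $u$, we have $S(ub_0)=h(f_u(x_0),b_0)$ and $z_0\cdot ub_0=z_0\cdot u$. By uniform continuity of $h$, loops with different lift endpoints therefore reach states at distance at least some $\gamma'>0$.

Consequently, $f_u(x_0)\mapsto z_0\cdot u$ extends to a map $\zeta:Z\to X_{b_0}$ that takes equal values at points less than $\gamma'$ apart. By continuity,

$$\zeta(f_wx)=\zeta(x)\cdot w\qquad\text{for all }x\in Z\text{ and all loops }w.$$

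Let $\mathcal S\subseteq\mathcal M$ be the closure of $\{f_w:w\text{ a loop}\}$. It preserves $Z$. A compact topological semigroup has an idempotent $e$ in its minimal ideal, and for such an idempotent $G=e\mathcal Se$ is a group [20]. Put $x_*=e(x_0)$ and $O=Gx_*\subseteq Z$. By Lemma 2, the set $O$ is finite. Let $\Gamma$ be the permutation group that $G$ induces on $O$.

For every walk $p$ from $b_0$ and every $g\in G$,

$$\text{there is }\psi'\in\mathcal M\text{ with }\psi'f_pg=e.\tag{4}$$

Indeed, choose $q$ such that $pq$ is a loop. Then $g'=ef_qf_pg\in G$, and $\psi'=(g')^{-1}ef_q$ works.

By (4) and equicontinuity of $\mathcal M$, there is $\eta>0$ such that

$$\|f_po-f_po'\|\ge\eta\quad\text{for all walks }p\text{ from }b_0\text{ and all distinct }o,o'\in O.\tag{5}$$

Decrease $\eta$ so that any two distinct numbers occurring as entries of points of $O$ also differ by at least $\eta$. Put $\varepsilon=\eta/4$.

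**Step 2: gluing copies of the orbit.** Choose $0<\varepsilon_1<\gamma'$ such that every map in $\mathcal M$ sends points within $\varepsilon_1$ to points within $\varepsilon/3$. Choose a loop $w$ with $\|f_w-e\|\le\varepsilon_1$.

Consider a walk $p=\alpha w\beta$, where $\alpha$ is a loop, and put $g_\alpha=ef_\alpha e\in G$. For $o\in O$, the points $f_wf_\alpha o$ and $g_\alpha o$ of $Z$ are within $\varepsilon_1$. Hence

$$\|f_po-f_\beta g_\alpha o\|\le\varepsilon/3,\qquad\zeta(o)\cdot p=\zeta(g_\alpha o)\cdot\beta.$$

If $p'=\alpha'w\beta$ for another loop $\alpha'$, then $g=g_{\alpha'}^{-1}g_\alpha$ satisfies, for all $o\in O$,

$$\|f_po-f_{p'}go\|\le2\varepsilon/3,\qquad\zeta(o)\cdot p=\zeta(go)\cdot p'.\tag{6}$$

Take $W_b$ from Lemma 5. For each $b$, choose any walk $q_b$ from $b_0$ to $b$, and put $p_b=q_bW_b$. By Lemma 1(a), there is $0<\delta\le\rho$ such that $\|f_{W_b}-f_{W_{b'}}\|\le\varepsilon/3$ whenever $\operatorname{dist}(b,b')<\delta$.

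For such $b,b'$, apply (6) to the walks $q_bW_{b'}$ and $p_{b'}$. We obtain $g_{b'b}\in\Gamma$ such that, for all $o\in O$,

$$\|f_{p_b}o-f_{p_{b'}}g_{b'b}o\|\le\varepsilon,\tag{7}$$

$$(\zeta(o)\cdot p_b)\cdot b'=\zeta(g_{b'b}o)\cdot p_{b'}.\tag{8}$$

Since $3\varepsilon<\eta$, equations (5) and (7) imply $g_{b''b}=g_{b''b'}g_{b'b}$ whenever the three points are pairwise less than $\delta$ apart.

Let $V_b$ be the open ball of radius $\delta/2$ about $b$. Glue the charts $V_b\times\Gamma$ by

$$(c,g)_b\sim(c,g_{b'b}g)_{b'}\qquad(c\in V_b\cap V_{b'}).$$

By the cocycle identity just proved, this gives a principal $\Gamma$-bundle $P\to B$, with $\Gamma$ acting on the right. Define $\kappa:P\to X$ by

$$\kappa\big((c,g)_b\big)=(\zeta(gx_*)\cdot p_b)\cdot c.$$

This is independent of the chart by (8), because the geodesic triangle $b,b',c$ lies in the contractible ball of radius $\delta$ about $b$. The map $\kappa$ is continuous, lies over $B$, and is invariant under the stabiliser of $x_*$.

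**Step 3: coordinates give colours.** Let $H\le\Gamma$ be a subgroup that does not fix $x_*$. We construct a proper subgroup $H'<H$ such that $P/H'\to P/H$ is $d$-colourable.

Put $Y=Hx_*$, and let $i$ be the first unit whose state is not constant on $Y$. Among the entries of points of $O$, choose consecutive values $\theta^-<\theta^+$ such that some coordinate of unit $i$ takes on $Y$ both a value at most $\theta^-$ and a value at least $\theta^+$. Call a number *low* if it is at most $\theta^-$, and *high* if it is at least $\theta^+$. Every entry of a point of $Y$ is low or high.

Put $C_l=\{y\in Y:y^i_l\text{ is high}\}$. Let $C=C_j$ have least cardinality among the nonempty sets $C_l$. Then $C\ne Y$. Since $H$ is transitive on $Y$, the setwise stabiliser $H'$ of $C$ in $H$ is a proper subgroup.

*Claim.* For every walk $p$ from $b_0$ and every $g\in G$, there is $k\le d_i$ such that $(f_pgy)^i_k$ is high for $y\in C$ and low for $y\in Y\setminus C$.

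To prove this, put $\psi=f_pg$ and take $\psi'$ from (4). The earlier units are constant on $Y$, and hence on $\psi(Y)$. By triangularity there are coefficients, independent of $y\in Y$, such that

$$\psi(y)^i=(A\otimes y^i)\oplus a,\qquad y^i=(A'\otimes\psi(y)^i)\oplus a'.$$

Fix $y^*\in C$. The number $a'_j$ is low, since $C\ne Y$. Thus there is $k$ for which both $A'_{jk}$ and $\psi(y^*)^i_k$ are high. For $y\notin C$, the number $y^i_j$ is low, which forces $\psi(y)^i_k$ to be low.

In particular, $a_k$ is low. Thus there is $l$ for which both $A_{kl}$ and $(y^*)^i_l$ are high. Then $\psi(y)^i_k$ is high for every $y\in C_l$, so $\emptyset\ne C_l\subseteq C$. Minimality gives $C_l=C$, which proves the claim.

Give a point of $P$ the colour $k$ if it has a representative $(c,g)_b$ for which $k$ satisfies the claim with $p=p_b$ and this $g$. There are at most $d$ colour classes. They are open, invariant under $H'$, and cover $P$.

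Suppose that $v\in P$ and $v\tau$, with $\tau\in H$, both have colour $k$. Write the witnessing representatives as $(c,g)_b$ and $(c,g_{b'b}g\tau)_{b'}$. For $y\in C$, equation (7) gives

$$(f_{p_b}g\tau y)^i_k\ \ge\ \theta^+-\varepsilon\ >\ \theta^-.$$

Hence $\tau y\in C$. So $\tau\in H'$, and the colours descend to a colouring of $P/H'\to P/H$.

**Step 4: the tower.** Iterating Step 3 gives $\Gamma=H_0>\cdots>H_r$ with $H_r$ fixing $x_*$. Every step of

$$P/H_r\to\cdots\to P/H_0=B$$

is $d$-colourable, and $\kappa$ descends to $P/H_r$. Restricting to the connected components that contain the images of one point of $P$ preserves both properties. The colouring degree of $X\to B$ is therefore at most $d$. ∎

## D Values of the Colouring Degree

Let $D_{k,d}$ be the space of $k$-tuples of probability vectors in $\mathbb R^d$ with pairwise disjoint supports, where $k\le d$. This is the graph-homomorphism complex $\mathrm{Hom}(K_k,K_d)$. It has dimension $d-k$ and is homotopy equivalent to a wedge of $(d-k)$-spheres [21, Proposition 4.5].

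**Lemma 6.** *A connected covering with $k\ge2$ sheets over a closed $m$-manifold is $(k+m)$-colourable and is not $k$-colourable.*

*Proof.* The covering has an associated bundle with fibre $D_{k,k+m}$. This fibre is $(m-1)$-connected, so the bundle has a section by obstruction theory. The section assigns a probability vector continuously to each point of the covering. Its support gives the colours of that point.

With only $k$ colours, every point would have exactly one colour and every colour would occur. The colour classes would then disconnect the covering. ∎

**Proof of Theorem 3.** Let $G$ be the monodromy group. Each composition factor of $G$ acts faithfully on at most $n$ points. Refining a composition series by pointwise stabilisers gives a subgroup chain from $G$ to $1$ with all indices at most $n$. The corresponding tower ends at the Galois closure of $X$. Lemma 6 gives the upper bound $n+\dim B$.

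Conversely, take a tower witnessing colouring degree $d$. By Lemma 6, its nontrivial steps have at most $d-1$ sheets. It gives a subgroup chain from $\pi_1(B)$ into a point stabiliser, with indices at most $d-1$. Successively intersecting the last term with conjugates of this chain extends it into the kernel of the monodromy, with the same bound on indices.

Thus $G$ has a chain to $1$ with indices at most $d-1$. This property passes to subgroups and quotients. Every simple section therefore has a proper subgroup of index at most $d-1$, and acts faithfully on its cosets. Hence $n\le d-1$, proving part 1.

For part 2, part 1 gives the upper bound $m+p$ and settles $m=1$. If $m\ge2$, the top of any admissible tower is a connected covering of $S^m$, and so is $S^m$ itself. Since $p$ is prime, the only nontrivial step is $S^m\to S^m/\mathbb Z_p$.

This covering needs $m+p$ colours by [17, Theorem 5.1]; we recall the reason. A partition of unity $\lambda$ subordinate to a $d$-colouring gives an equivariant map $z\mapsto(\lambda(gz))_{g\in\mathbb Z_p}$ into the free $\mathbb Z_p$-complex $D_{p,d}$. By Dold's theorem [22], an $(m-1)$-connected $\mathbb Z_p$-space has no equivariant map to a finite free complex of dimension below $m$. Hence $d-p\ge m$. ∎

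## E Hierarchy

**Construction.** Fix $m\ge1$ and put $I_m=(2^{-m-1},2^{-m})$. Give $B=\mathbb{RP}^m$ the quotient metric of the unit sphere, and embed it smoothly in $I_m^n$, where $n$ is a sufficiently large power of two. Let $r:V\to B$ be a retraction from an open neighbourhood $V\subseteq I_m^n$.

Choose a continuous $\beta:[0,1]^n\times[0,1]^n\to[0,1]$ that equals $1$ on pairs in $B$ at distance at most $\pi/6$, and has compact support inside

$$\{(v,v')\in V^2:\ \operatorname{dist}(r(v),r(v'))<\pi/4\}.$$

Let $u$ consist of blocks $v_1,\dots,v_T$ of length $n$. Put $v_0=b_0$ and $\mu(u)=\min_t\beta(v_{t-1},v_t)$. If $\mu(u)>0$, then $r(v_1)\cdots r(v_T)$ is a walk for $\rho=\pi/4$. Let $z_1,\dots,z_T\in S^m$ be its lift from $z_0$, and set

$$F_m(u)=\mu(u)\,\langle z_0,z_T\rangle.$$

Set $F_m(u)=0$ if $\mu(u)=0$ or if $n$ does not divide $|u|$.

**Membership in $\mathcal L_2$.** Let $u,u'$ be letterwise close words with $T$ blocks. The function $\mu$ is uniformly continuous, and $|F_m|\le\mu$. So we need only consider the case where $\mu(u)$ and $\mu(u')$ are both positive.

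All blocks then lie in a fixed compact subset of $V$, on which $r$ is uniformly continuous. Hence we may assume $\operatorname{dist}(r(v_t),r(v'_t))\le\delta$ for all $t$, for any prescribed $\delta<\pi/4$. The angle between $z_t$ and $z_t'$ is then at most $\delta$ or at least $\pi-\delta$. It starts at zero and changes by less than $\pi/2$ per block, so it stays at most $\delta$. This proves uniform continuity.

On a finite alphabet, $F_m$ is computed by a cascade of a counter modulo $n$, a buffer of $2n$ letters, a running minimum, and a sign. The sign records the lift relative to fixed representatives of the finitely many possible lines. All groups in the transition monoid are $2$-groups, so the degree is at most two.

**Upper bound.** The same components give a continuous cascade on $[0,1]$. The counter uses $\log_2n$ two-dimensional units, with states $(1,0)$ and $(0,1)$. The buffer and the running minimum use scalar units.

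The lift uses the unit of §C.1 for an $(m+2)$-colouring of $S^m\to\mathbb{RP}^m$. Its matrix is extended continuously, with entries in $[0,1]$, beyond the support of $\beta$. This unit and the running minimum apply the identity except at the ends of blocks. The switching can be made continuous, since the counter takes finitely many values.

At the end of a block, the output is the running minimum times a continuous function of the state that equals $\langle z_0,z_T\rangle$ whenever this minimum is positive. At other times the output is zero. Lemma 1(c) gives $F_m\in\mathcal C_{m+2}$.

**Lower bound.** Suppose a MinMax RNC of state degree at most $m+1$ is within $\frac12$ of $F_m$ on $I_m^+$. Let it read $n$ letters at a time. By the composition formula of §2, this gives a continuous cascade on $B$ with the same units. On loops for $\rho=\pi/6$, the value of $F_m$ is $1$ or $-1$ according to the endpoint of the lift. The cascade therefore separates $S^m\to\mathbb{RP}^m$, contradicting Theorems 2 and 3.

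**Unbounded degree.** Put $F=\sum_{m\ge1}2^{-m}F_m$. The class $\mathcal L_2$ is closed under linear combinations and uniform limits, so it contains $F$. Each $F_m$ vanishes outside $I_m^+$, so $F=2^{-m}F_m$ on $I_m^+$. By the lower bound, no MinMax RNC of state degree at most $m+1$ is uniformly within $2^{-m-1}$ of $F$. Thus $F$ belongs to no $\mathcal C_d$. ∎
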